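\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\usepackage{thmtools,thm-restate}

\newcommand{\dom}{\mathrm{Dom}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\title{A Simple EPTAS for $k$-means Clustering of Affine Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$-means clustering of $n$ points in $\mathbb{R}^d$, each of which may lack up to $\Delta$ entries and thus stands for an axis-parallel affine subspace. Eiben, Fomin, Golovach, Lochet, Panolan, and Simonov proved that this problem has a $(1+\epsilon)$-approximation algorithm with running time $f(k,\epsilon,\Delta)\,n^2d$. We give a short, self-contained proof of their theorem, with a smaller function $f$. Our algorithm orders the points by their current cost and samples the $r$-th most expensive one with probability proportional to $1/r$. The analysis rests on the pigeonhole principle, the variance of a sample mean, and one charging argument.
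\end{abstract}

\section{Introduction}

The $k$-means problem asks for $k$ centers in $\mathbb{R}^d$ that minimize the total squared distance from the data points to their nearest centers. Real data often have gaps, and Gao, Langberg, and Schulman~\cite{GLS08} suggested treating the gaps geometrically. A vector with at most $\Delta$ unknown entries, or \emph{$\Delta$-point}, is identified with the axis-parallel affine subspace of all its completions. Its distance to a center is then measured on the known coordinates only.

Two things make this problem harder than ordinary $k$-means. The triangle inequality fails, and a random sample from a cluster may say nothing about some coordinates of its center. Eiben et al.~\cite{EFG21} overcame both obstacles and obtained a randomized $(1+\epsilon)$-approximation algorithm with running time $2^{\Oh(\frac{\Delta^7k^3}{\epsilon}\log\frac{k\Delta}{\epsilon})}n^2d$. The purpose of this paper is to prove their theorem in a simpler way, which also lowers the exponent. We assume throughout that $0<\epsilon\le 1/2$ and, since a $0$-point is also a $1$-point, that $\Delta\ge1$.

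\begin{restatable}{theorem}{mainTheorem}\label{th:main}
There is an algorithm that, given $n$ $\Delta$-points in $\mathbb{R}^d$, runs in time $2^{\Oh(\frac{\Delta^2k}{\epsilon}\log\frac{k\Delta}{\epsilon})}n^2d$ and with probability at least $1/2$ returns a $(1+\epsilon)$-approximate $k$-means clustering.
\end{restatable}

As a supplement, we show in Section~\ref{sec:linear} that the same analysis yields the linear running time $2^{\Oh(\frac{\Delta^2k}{\epsilon}\log\frac{k}{\epsilon})}nd$.

\subsection{Related Work}

For complete data, Kumar, Sabharwal, and Sen~\cite{KSS10} gave a linear-time approximation scheme. It alternates between estimating a center from a uniform sample, by a lemma of Inaba, Katoh, and Imai~\cite{IKI94}, and pruning the points close to the known centers. Ackermann, Bl\"omer, and Sohler~\cite{ABS10} analyzed this scheme without the triangle inequality, by charging wrongly pruned points to more expensive ones. Jaiswal, Kumar, and Sen~\cite{JKS14} replaced pruning by sampling in proportion to squared distances; their analysis uses an approximate triangle inequality.

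For incomplete data, Lee and Schulman~\cite{LS13} gave an approximation scheme for $k$-center, and Marom and Feldman~\cite{MF19} gave one for $k$-means clustering of lines. Braverman, Jiang, Krauthgamer, and Wu~\cite{BJKW21} reached near-linear time for $\Delta$-points by running the algorithm of~\cite{EFG21} on a coreset.

The closest work, and the simplest earlier proof that we know of, is due to Cho and Oh~\cite{CO21}. They adapt the analysis of~\cite{ABS10} and obtain the running time $2^{\Oh(\frac{\Delta^4k}{\epsilon}(\log\frac{\Delta}{\epsilon}+k))}nd$. Their pruning phase splits the unassigned points into $2^k$ classes, according to which centers are already defined on all coordinates of a point, and prunes the largest class. The error is bounded from one pruning phase to the next and then summed over the sampling phases. The sampling phases are of two kinds, and one of them relies on the sampling analysis of~\cite{EFG21}.

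We use several ideas from these papers. From~\cite{EFG21} we take the plan of building each center in at most $\Delta+1$ steps, the coordinatewise use of~\cite{IKI94}, and the absorption of a power of $\log n$ into a factor $n$. As in~\cite{ABS10,CO21}, we analyze an idealized process that knows an optimal clustering, and we charge cheap points to expensive ones. As in~\cite{CO21}, a point is only ever served by a center defined on all of its coordinates. Non-uniform sampling as a substitute for pruning comes from~\cite{JKS14}, and harmonic weights appear in the coresets of Varadarajan and Xiao~\cite{VX12}.

The simplification has three sources. Sampling by rank removes pruning and recursion from the algorithm. Lemma~\ref{lem:dropped} bounds the error of the entire run at once, with no classes or phases. Finally, a single update rule, analyzed by the pigeonhole principle in Lemma~\ref{lem:rounds}, replaces both kinds of sampling and needs no tail bounds.

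\subsection{Overview of the Algorithm}

We start with $k$ blank centers and fill in their entries gradually. The \emph{price} of a point is its squared distance to the nearest center that is defined on all of its coordinates. In each round the algorithm draws $\Oh(\Delta/\epsilon)$ points, taking the one with the $r$-th highest price with probability proportional to $1/r$. It then uses their averages to fill in entries of a randomly chosen center. After $k(\Delta+1)$ rounds it stops, and the whole trial is repeated many times.

To see why this works, fix an optimal clustering, and let $A$ be the set of points that are still waiting for an entry of their own center. We would like to sample uniformly from the cluster that has most points in $A$. If all of $A$ lies among the $\Oh(|A|/\epsilon)$ most expensive points, then our distribution imitates such a draw up to a factor $\Oh(\frac{k}{\epsilon}\log n)$. Otherwise some point of $A$ is cheap, and the analysis drops it from $A$ and pays its current price. Each value of $|A|$ occurs for at most one dropped point. Hence the payments for dropped points are bounded, roughly, by the $\frac1\epsilon$-th, $\frac2\epsilon$-th, $\frac3\epsilon$-th, \dots\ largest of all payments, and these add up to at most an $\epsilon$ fraction of the total.

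\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$ and count arithmetic operations on reals at unit cost. We fix the parameters
\[
t=\lceil 6/\epsilon\rceil,\qquad s=(\Delta+1)t,\qquad L=k(\Delta+1),\qquad N=Ls .
\]
An entry of a center will be an average of $t$ values, a sample will have $s$ points, and there will be at most $L$ samples, with at most $N=\Oh(\Delta^2k/\epsilon)$ points in total.

\begin{lemma}[\cite{IKI94}]\label{lem:mean}
Let $a_1,\dots,a_m$ be reals and let $g(z)=\sum_{r\in[m]}(a_r-z)^2$. If $\bar a$ is the average of $t$ independent uniform draws from $a_1,\dots,a_m$, then $\E[g(\bar a)]=(1+1/t)\min_z g(z)$.
\end{lemma}

\begin{proof}
Let $\mu$ be the mean of $a_1,\dots,a_m$. Then $g(z)=g(\mu)+m(z-\mu)^2$, and $\bar a$ has expectation $\mu$ and variance $g(\mu)/(mt)$.
\end{proof}

\subsection{Points with Missing Coordinates}

For $x\in(\mathbb{R}\cup\{?\})^d$, let $\dom(x)=\{i\in[d]: x_i\neq{?}\}$. We say that $x$ \emph{specifies} the coordinates in $\dom(x)$ and is \emph{blank} on the others. A $\Delta$-point has at most $\Delta$ blank coordinates. A vector $u\in(\mathbb{R}\cup\{?\})^d$ \emph{covers} $x$ if $\dom(x)\subseteq\dom(u)$. We set
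\[
f(x,u)=
\begin{cases}
\sum_{i\in\dom(x)}(x_i-u_i)^2 & \text{if $u$ covers $x$,}\\
\infty & \text{otherwise.}
\end{cases}
\]
For $u\in\mathbb{R}^d$, this is the squared distance from $u$ to the subspace represented by $x$.

\subsection{$k$-means for $\Delta$-points}

The input is a set $P$ of $n$ $\Delta$-points, where repeated points count as distinct elements. The \emph{cost} of centers $c_1,\dots,c_k\in\mathbb{R}^d$ is $\sum_{x\in P}\min_{j}f(x,c_j)$, and the corresponding clustering sends each point to a nearest center. The minimum cost is denoted by $\OPT$.

\paragraph{Partial centers.}
We maintain centers $u_1,\dots,u_k\in(\mathbb{R}\cup\{?\})^d$, which are initially blank on all coordinates. An entry that has been filled in is never changed.

\begin{definition}[\textbf{Price and rank}]
The \emph{price} of $x\in P$ under the current centers is $D(x)=\min_{j\in[k]}f(x,u_j)$. Order $P$ by non-increasing price, breaking ties by the input order. The \emph{rank} of $x$ is its position in this order, so that a most expensive point has rank $1$.
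\end{definition}

A finite value $f(x,u_j)$ does not depend on the blank entries of $u_j$. This gives the following.

\begin{observation}\label{obs:monotone}
Filling in entries never increases a price. In particular, filling all remaining blanks with zeros gives centers in $\mathbb{R}^d$ of cost at most $\sum_{x\in P}D(x)$.
\end{observation}

\begin{definition}[\textbf{Update}]
Let $j\in[k]$ and let $S$ be a sequence of $s$ points of $P$. The \emph{update} $(j,S)$ does the following for every blank coordinate $i$ of $u_j$. If at least $t$ terms of $S$ specify $i$, then $(u_j)_i$ is set to the average of the $i$-th entries of the first $t$ such terms.
\end{definition}

\section{Finding a Good Sequence of Updates}\label{sec:guided}

In this section we show that good centers can be built from uniform samples of sets that lie near the top of the ranking. The process in the next lemma depends on an optimal clustering and is used only in the analysis.

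\begin{lemma}\label{lem:guided}
There is a random process that applies a sequence of updates to initially blank centers and has the following properties.
\begin{enumerate}
\item[(i)] The updates made so far determine whether the process stops. If it continues, they also determine an index $j$ and a nonempty set $Q\subseteq P$ whose points all have rank at most $k(t+2)|Q|$. The next update is $(j,S)$, where $S$ consists of $s$ independent uniform draws from $Q$.
\item[(ii)] The process makes at most $L$ updates.
\item[(iii)] With probability at least $1/2$, the final prices satisfy $\sum_{x\in P}D(x)\le(1+\epsilon)\OPT$.
\end{enumerate}
\end{lemma}

\subsection{The Guided Process}

Fix an optimal clustering $(P_1,\dots,P_k)$ with centers $c_1,\dots,c_k\in\mathbb{R}^d$. The \emph{guided process} keeps a set $A$ of \emph{active} points, initially $A=P$. As long as $A\ne\emptyset$, it applies the first applicable rule below, resolving ties in a fixed way.
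\begin{description}
\item[Settle.] If, for some $j$, a point $x\in A\cap P_j$ is covered by $u_j$, remove $x$ from $A$.
\item[Drop.] If a point $x\in A$ has rank greater than $(t+2)|A|$, remove $x$ from $A$.
\item[Sample.] Choose $j$ such that $Q=A\cap P_j$ is largest. Draw a sequence $S$ of $s$ points of $Q$ uniformly and independently, and apply the update $(j,S)$.
\end{description}
Points are removed one at a time, and ranks always refer to the whole of $P$. The \emph{payment} $\phi(x)$ of a point $x$ is its price at the moment it leaves $A$. Let $\Phi$ be the sum of all payments, and let $\Phi_0$ be the sum of the payments of the settled points.

\subsection{Updates and Payments}

We first check that the process ends, and then bound the two kinds of payments.

\begin{lemma}\label{lem:rounds}
Each center is updated at most $\Delta+1$ times.
\end{lemma}

\begin{proof}
Consider an update $(j,S)$. Suppose that $J$ is a set of at most $\Delta+1$ blank coordinates of $u_j$ such that every term of $S$ specifies some coordinate in $J$. As $S$ has $(\Delta+1)t$ terms, some coordinate in $J$ is specified by at least $t$ of them, and so it gets filled in.

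Any $\Delta+1$ blank coordinates form such a set $J$, because the terms of $S$ are $\Delta$-points. Hence at most $\Delta$ blanks remain after the first update of $u_j$. In every later update of $u_j$, the set of all its blank coordinates is such a set $J$: the rule Settle does not apply, so $u_j$ covers no point of $Q$. Thus every later update fills in at least one blank.
\end{proof}

\begin{lemma}\label{lem:settled}
$\E[\Phi_0]\le(1+1/t)\OPT$.
\end{lemma}

\begin{proof}
For $X\subseteq P$, let $X^i$ be the set of points of $X$ that specify $i$, and let $g_i(X,z)=\sum_{x\in X^i}(x_i-z)^2$. Then $\OPT=\sum_{j,i}g_i(P_j,(c_j)_i)$. If the entry $(u_j)_i$ is ever filled in, let $Z_{j,i}=g_i(Q,(u_j)_i)$, where $Q\subseteq P_j$ is the set sampled in the update that fills it in. Otherwise let $Z_{j,i}=0$.

A settled point $x\in P_j$ pays at most $\sum_{i\in\dom(x)}(x_i-(u_j)_i)^2$. Each entry $(u_j)_i$ in this sum was filled in while $x$ was still active, so $x$ belonged to the corresponding set $Q$. Therefore $\Phi_0\le\sum_{j,i}Z_{j,i}$.

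Now fix $j$ and $i$. Condition on the history before an update $(j,S)$, which fixes $Q$, and on the set of positions of $S$ whose terms specify $i$. This information decides whether the update fills in $(u_j)_i$. If it does, then the $t$ terms being averaged are, under the conditioning, independent and uniform in $Q^i$. By Lemma~\ref{lem:mean}, the conditional expectation of $Z_{j,i}$ is then
\[
(1+1/t)\min_z g_i(Q,z)\le(1+1/t)\,g_i(P_j,(c_j)_i).
\]
The entry is filled in at most once, so the conditioning events under which this happens are pairwise disjoint, and $Z_{j,i}=0$ outside them. Hence $\E[Z_{j,i}]\le(1+1/t)\,g_i(P_j,(c_j)_i)$, and it remains to sum over $j$ and $i$.
\end{proof}

\begin{lemma}\label{lem:dropped}
In every run of the process, $\Phi\le(1+1/t)\Phi_0$.
\end{lemma}

\begin{proof}
Let $\phi_1\ge\dots\ge\phi_n$ be the payments in sorted order. Suppose that $x$ is dropped from an active set of size $a$. At that moment at least $(t+2)a$ points precede $x$ in the ranking, and at least $(t+1)a$ of them have already left $A$. Since prices never increase, each such point $y$ satisfies $\phi(y)\ge D(y)\ge D(x)=\phi(x)$. It follows that $(t+1)a\le n$ and
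\[
\phi(x)\le\phi_{(t+1)a}.
\]
It also follows by induction that all payments are finite: a settled point is covered, and a dropped point pays no more than some point removed before it.

Different dropped points have different values of $a$. Moreover, $\phi_{(t+1)a}$ is at most the average of the $a$-th block of $t+1$ consecutive terms of $\phi_1,\dots,\phi_n$. Therefore
\[
\Phi-\Phi_0\le\sum_{1\le a\le n/(t+1)}\phi_{(t+1)a}\le\frac{\Phi}{t+1},
\]
which rearranges to the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:guided}}

\begin{proof}[Proof of Lemma~\ref{lem:guided}]
The samples are the only random choices of the guided process. When it samples, the rule Drop does not apply, so every active point has rank at most $(t+2)|A|\le k(t+2)|Q|$. This proves~(i), and Lemma~\ref{lem:rounds} gives~(ii).

By Observation~\ref{obs:monotone}, the final prices satisfy $\OPT\le\sum_{x\in P}D(x)\le\Phi$. By Lemmas~\ref{lem:settled} and~\ref{lem:dropped},
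\[
\E[\Phi]\le(1+1/t)^2\,\OPT\le(1+3/t)\OPT\le(1+\epsilon/2)\OPT .
\]
Markov's inequality for the nonnegative variable $\Phi-\OPT$ yields
\begin{equation}\label{eq:markov}
\Pr[\Phi\le(1+\epsilon)\OPT]\ge 1/2 .
\end{equation}
(If $\OPT=0$, then $\Phi=0$ with probability $1$.) This proves~(iii).
\end{proof}

\section{The Algorithm}\label{sec:algo}

Let $H=\sum_{r\in[n]}1/r$. A \emph{trial} starts with blank centers and repeats the following three steps $L$ times.
\begin{enumerate}
\item Choose $j\in[k]$ uniformly at random.
\item Draw a sequence $S$ of $s$ points of $P$ independently, each time taking the point of rank $r$ with probability $1/(rH)$.
\item Apply the update $(j,S)$.
\end{enumerate}
The trial then fills the remaining blanks with zeros. The algorithm runs $\lceil 2/\rho\rceil$ independent trials, where
\[
\rho=k^{-L}\bigl(k(t+2)H\bigr)^{-N},
\]
and returns the cheapest solution found.

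\mainTheorem*

\begin{proof}
A \emph{transcript} is the sequence $\tau=((j_1,S_1),\dots,(j_\ell,S_\ell))$ of all updates in a possible run of the process of Lemma~\ref{lem:guided}. It has length $\ell\le L$, determines the sampled sets $Q_1,\dots,Q_\ell$, and occurs with probability $p(\tau)=\prod_{h\in[\ell]}|Q_h|^{-s}$. Call $\tau$ \emph{good} if its final prices sum to at most $(1+\epsilon)\OPT$. The good transcripts have total probability at least $1/2$.

Suppose that the first $h-1$ updates of a trial agree with $\tau$, where $h\le\ell$. Then the trial and the process have the same centers, and hence the same ranks. By Lemma~\ref{lem:guided}(i), a draw in Step~2 hits any given point of $Q_h$ with probability at least $1/(k(t+2)H|Q_h|)$. So the trial begins with $\tau$ with probability at least
\[
\prod_{h\in[\ell]}\frac1k\bigl(k(t+2)H|Q_h|\bigr)^{-s}\ge\rho\,p(\tau).
\]
No transcript is a proper prefix of another, so these events are disjoint. Thus a trial begins with a good transcript with probability at least $\rho/2$. In that case its solution costs at most $(1+\epsilon)\OPT$ by Observation~\ref{obs:monotone}, whatever its remaining updates are. The probability that all trials fail is at most $(1-\rho/2)^{2/\rho}\le1/e<1/2$.

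For the running time, all prices can be computed in time $\Oh(knd)$, and the point of a given rank can be selected in time $\Oh(n)$~\cite{BFPRT73}. A trial, including the evaluation of its solution, therefore takes time $\Oh(kNnd)$. Since $H\le1+\ln n$, we have $H^N\le N!\,e^H\le eN^Nn$. Together with $L\le N$ and $k(t+2)\le N$, this gives $1/\rho\le eN^{3N}n$. The total time is $2^{\Oh(N\log N)}n^2d$, and $N=\Oh(\Delta^2k/\epsilon)$.
\end{proof}

\subsection{A Linear-Time Variant}\label{sec:linear}

The proof of Theorem~\ref{th:main} is complete. We add that the guided process can also be imitated by the halving recursion of~\cite{KSS10,ABS10}. This recovers the result of Cho and Oh~\cite{CO21} with a smaller exponent.

\begin{theorem}\label{th:linear}
Theorem~\ref{th:main} also holds with running time $2^{\Oh(\frac{\Delta^2k}{\epsilon}\log\frac{k}{\epsilon})}nd$.
\end{theorem}

\begin{proof}
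A recursive call receives partial centers, a set $R\subseteq P$, a \emph{bill} $b\in[0,\infty]$, and an integer $h$. The first call has blank centers, $R=P$, $b=0$, and $h=L$. If $R=\emptyset$, the call reports its centers and its bill. Otherwise it explores all of the following branches, each starting from the arguments it received.
\begin{itemize}
\item \emph{Halving.} Keep the $\lfloor|R|/2\rfloor$ points of $R$ of smallest rank, add the prices of the other points of $R$ to $b$, and recurse.
\item \emph{Sampling} (if $h>0$). Draw a sequence $S$ of $s$ independent uniform points of $R$. For each $j\in[k]$ separately, apply the update $(j,S)$ and recurse with $h-1$.
\end{itemize}
We run this recursion $2(2k(t+2))^N$ times, take the reported centers with the smallest bill, and fill their blanks with zeros. By Observation~\ref{obs:monotone}, their cost is at most their bill.

Given a transcript $\tau$, we try to follow it down the recursion tree. Let $(j,S)$ be its next update, and let $A$ and $Q$ be the sets of the guided process at that update. Take the halving branch as long as $\lfloor|R|/2\rfloor\ge(t+2)|A|$. This preserves the invariant $A\subseteq R$, because active points have rank at most $(t+2)|A|$. We arrive at a call with $Q\subseteq R$ and $|R|<2(t+2)|A|\le2k(t+2)|Q|$. If this call draws $S$, we continue into branch $j$. After the last update of $\tau$ we halve until $R$ is empty.

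This attempt succeeds with probability at least $(2k(t+2))^{-N}p(\tau)$. When it does, no point leaves $R$ before it leaves $A$, so the reported bill is at most the value of $\Phi$ for $\tau$. The attempts for two different transcripts cannot both succeed, since at their first difference they need different samples from the same call. By~\eqref{eq:markov}, one run reports a bill of at most $(1+\epsilon)\OPT$ with probability at least $\frac12(2k(t+2))^{-N}$. So all runs fail with probability at most $1/e$.

Finally, let $W(m,h)$ be the sum of $|R|$ over a call with $|R|=m$ and all its descendants. Then $W(m,0)\le2m$, and for $m,h\ge1$ we have $W(m,h)=m+W(\lfloor m/2\rfloor,h)+kW(m,h-1)$. By induction, $W(m,h)\le2(3k)^hm$. A call with $R\neq\emptyset$ needs prices only on $R$ and takes time $\Oh(k^2s|R|d)$, which also pays for a child with $R=\emptyset$. Hence one run takes time $\Oh(k^2s(3k)^Lnd)$, and the total time is $2^{\Oh(N\log(kt))}nd$.
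\end{proof}

\section{Concluding Remarks}

We have shown that sampling by rank and averaging coordinatewise suffice for an EPTAS for $k$-means clustering of $\Delta$-points. The proof never compares two centers with each other, which is why the failure of the triangle inequality causes no trouble.

Eiben et al.~\cite{EFG21} asked whether their theorem extends to $k$-median and to affine subspaces that are not axis-parallel. We do not answer these questions. However, Lemma~\ref{lem:dropped} and the imitation argument of Section~\ref{sec:algo} use no geometry, only that prices are nonnegative and never increase. It would be interesting to find, for either problem, an update rule that satisfies analogues of Lemmas~\ref{lem:rounds} and~\ref{lem:settled}.

\begin{thebibliography}{99}

\bibitem{ABS10}
M.~R. Ackermann, J.~Bl\"omer, and C.~Sohler.
Clustering for metric and nonmetric distance measures.
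\emph{ACM Trans. Algorithms}, 6(4):59:1--59:26, 2010.

\bibitem{BFPRT73}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan.
Time bounds for selection.
\emph{J. Comput. Syst. Sci.}, 7(4):448--461, 1973.

\bibitem{BJKW21}
V.~Braverman, S.~H.-C. Jiang, R.~Krauthgamer, and X.~Wu.
Coresets for clustering with missing values.
In \emph{NeurIPS}, 2021. arXiv:2106.16112.

\bibitem{CO21}
K.~Cho and E.~Oh.
Linear-time approximation scheme for $k$-means clustering of axis-parallel affine subspaces.
In \emph{ISAAC}, volume 212 of LIPIcs, pages 46:1--46:13, 2021. Our description follows arXiv:2106.14176.

\bibitem{EFG21}
E.~Eiben, F.~V. Fomin, P.~A. Golovach, W.~Lochet, F.~Panolan, and K.~Simonov.
EPTAS for $k$-means clustering of affine subspaces.
In \emph{SODA}, 2021. arXiv:2010.09580.

\bibitem{GLS08}
J.~Gao, M.~Langberg, and L.~J. Schulman.
Analysis of incomplete data and an intrinsic-dimension Helly theorem.
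\emph{Discrete Comput. Geom.}, 40(4):537--560, 2008.

\bibitem{IKI94}
M.~Inaba, N.~Katoh, and H.~Imai.
Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering.
In \emph{SoCG}, pages 332--339, 1994.

\bibitem{JKS14}
R.~Jaiswal, A.~Kumar, and S.~Sen.
A simple $D^2$-sampling based PTAS for $k$-means and other clustering problems.
\emph{Algorithmica}, 70(1):22--46, 2014. arXiv:1201.4206.

\bibitem{KSS10}
A.~Kumar, Y.~Sabharwal, and S.~Sen.
Linear-time approximation schemes for clustering problems in any dimensions.
\emph{J. ACM}, 57(2):5:1--5:32, 2010.

\bibitem{LS13}
E.~Lee and L.~J. Schulman.
Clustering affine subspaces: Hardness and algorithms.
In \emph{SODA}, 2013.

\bibitem{MF19}
Y.~Marom and D.~Feldman.
$k$-means clustering of lines for big data.
In \emph{NeurIPS}, 2019.

\bibitem{VX12}
K.~Varadarajan and X.~Xiao.
A near-linear algorithm for projective clustering integer points.
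In \emph{SODA}, 2012.

\end{thebibliography}

\end{document}
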